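# Sizing Before Training: How Many Examples a Transformer Needs to Determine Its Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of attention heads that a task requires is normally found by training, either by pruning a large model or by growing a small one. This paper asks whether it can be found from data too scarce to train any model.

The setting is a softmax attention layer on Gaussian tokens of dimension $d$, observed through random examples with noisy scalar labels. The layer has an unknown number of linearly independent heads of size $r$. A growth rule driven by one $d\times d$ matrix stops at exactly the right number of heads after $O(d^{3/2})$ examples. The same order of data reveals the effective size and directional energy of each head, and the best risk attainable with $k$ softmax heads for every $k$.

The rates are sharp. At noise level $\sigma^2\gtrsim\log d$, sizing takes $\Theta(\sigma^2d\min\{r,\sqrt d\})$ examples and training takes $\Theta(\sigma^2dr)$. When $r\gg\sqrt d$, the architecture can therefore be known while no predictor of any kind improves appreciably on a model with no heads. Redundant heads erode this advantage and can remove it altogether.

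## 1 Introduction

Many heads of a trained Transformer can be deleted at little cost [3, 4], but this is discovered only after the training has been paid for. A designer would like to know beforehand what the first, second and $k$-th head will contribute.

Cirrincione's INCRT [1] takes up this aim. It adds a head whenever the top eigenvalue of a residual matrix exceeds a threshold, and it predicts the final count from the initial batch. Its notion of sufficiency is geometric, and its sample bound concerns the estimation of that matrix. The link to task risk is the main question it leaves open. Behind that link lies a more basic question: can the architecture of a task be known before its weights?

There is reason for doubt. The best risk attainable with $k$ heads is the value of a nonconvex optimisation over the weights. It depends on how sharp the attention patterns are and on how they overlap, so it appears to require the patterns themselves.

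It does not. The estimates of the patterns used below have correlation of order $d^{-1/4}$ with the truth, which is useless for prediction. They are unbiased, however, and independent copies of them can be combined to measure the nonlinear shape of every head.

Section 2 reviews earlier work and Section 3 gives the procedure. The theorems are in Section 4, their limits in Section 5, and their proofs in Appendix A.

**Contributions.** The central results are Theorem 2, which recovers the curve of risk against head count from $O(d^{3/2})$ examples, and Theorem 3, which determines the sample complexities of sizing and training for every head size. They are accompanied by (C1) a growth rule whose every decision certifies a gap in task risk, on arbitrary tasks (Theorem 1), and (C2) upper and lower bounds on the cost of redundancy (Theorem 4).

**Table 1.** Examples needed when $r\asymp d$, omitting the noise factor.

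| Heads of the task | Sizing | Training |
|---|---|---|
| Independent values and patterns | $\Theta(d^{3/2})$ | $\Theta(d^2)$ |
| Independent values only | exponent below 2, tending to 2 with the head count | $\Theta(d^2)$ |
| Unrestricted | $\Theta(d^2)$ | $\Theta(d^2)$ |

## 2 Background and Related Work

### 2.1 Self-Determining Architectures

INCRT and its companion [2] treat the growth history as a measurement of the task. Training-free architecture search [5] and the intrinsic-dimension rule of Boya et al. [6] pursue the same goal heuristically. The deflation loop below comes from INCRT, but the matrix is different. At initialisation the INCRT matrix does not involve the labels, so it cannot distinguish two tasks with the same inputs.

### 2.2 Head Counts and Learning Guarantees

Representation results bound the heads needed for a known function [7, 8]. Chen and Li [9] learn the weights of a multi-head layer from random examples, and Zucker, Lu and Seroussi [10] give minimax rates for learning multi-head interactions. Other algorithms recover the heads by choosing their own inputs [11, 12]. The present paper concerns random examples, at sample sizes where the function provably cannot be learned.

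### 2.3 Estimation Without Learning

The closest precedent is the work of Kong and Valiant [13]. They estimate the best risk of a linear or logistic model with far fewer examples than parameters; see also Dicker [14] and, for nested linear models, Foster, Krishnamurthy and Luo [15]. In those problems the answer is determined by one quadratic functional. Nonlinear functions can be learned up to a hidden rotation from chosen queries [16], and a single-index link can be estimated when the sample size is proportional to the dimension [17]. No earlier separation of sizing from training for attention appears to be known.

**Table 2.** Origin of the ingredients.

| Ingredient | Status |
|---|---|
| Growth by deflating a residual matrix | Inherited [1] |
| Label moments by Gaussian integration by parts | Inherited [18] |
| The $d^{3/2}$ unfolding rate; estimating one factor of a long matrix without the other | Inherited [19, 20] |
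| Hiding a direction by matching moments | Inherited [21] |
| Bounding correlation by mutual information | Inherited [22] |
| Softmax risk curve from probes of vanishing correlation | New |
| Sharp rates, transition at $r=\sqrt d$, cost of redundancy | New |

## 3 The Sizing Procedure

### 3.1 Notation

An input $X$ consists of a query token $x_0$ and context tokens $x_1,\dots,x_n$, all independent $N(0,I_d)$. Let $p$ be the softmax on $\mathbb R^n$, and let $\bar p=p-\frac1n\mathbf 1$. A head with *pattern* $M\in\mathbb R^{d\times d}$ and *value* $v\in\mathbb R^d$ computes
$$f_{M,v}(X)=\sum_{j=1}^n\bar p_j(s)\,\langle v,x_j\rangle,\qquad s_j=x_j^\top Mx_0 .$$
A *layer* with $K\ge0$ heads is
$$F=\langle v_0,\bar x\rangle+\sum_{h=1}^Kf_{M_h,v_h},\qquad \bar x=\frac1n\sum_{j=1}^nx_j,$$
where all $|v_h|$ and $\beta_h=\|M_h\|_F$ are at most $L$. This is ordinary softmax attention with a scalar read-out and a mean-pooled linear term. The uniform part of each head has been moved into $v_0$.

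The layer has *head size* $r\le d$ if every $M_h$ has rank at most $r$ and operator norm $\|M_h\|\le L/\sqrt r$. This is the usual scaling $M=W_KW_Q^\top/\sqrt r$ with bounded projections.

A *task* is a joint law of $X$ and a real label $Y$. Put $F=\mathbb E[Y\mid X]$. The excess squared risk of a predictor $G$ is $\|F-G\|_2^2$, and the *risk curve* is
$$\mathcal E_k(F)=\inf\{\|F-G\|_2^2:\ G\text{ is a layer with at most }k\text{ heads}\}.$$
The heads of $G$ may have any size, so the curve allows complete retraining.

**Table 3.** Assumptions.

| Label | Statement | Meaning |
|---|---|---|
| A1 | $\mathbb E\exp(Y^2/\sigma^2)\le2$, with $\sigma\ge1$ | Noise is otherwise unknown and may depend on $X$ |
| A2 | $F$ is a layer of head size $r$ with $K\le\bar K$ heads | $K$ is unknown |
| A3 | $\lvert\sum_{h\ge1}a_hv_h\rvert\ge\lvert a\rvert/L$ for all $a$ | Independent values |
| A4 | $\lVert\sum_ha_hM_h\rVert_F\ge\lvert a\rvert/L$ for all $a$ | Independent patterns |

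The numbers $\bar K\ge1$, $L\ge2$ and $n\ge n_0(\bar K,L)$ are fixed, with $n_0$ given by Lemma 6. Constants $c,C>0$ may depend on them and on the fixed parameters of a statement. They never depend on $d$, $r$, $\sigma$ or the sample size.

### 3.2 The Task Operator and Its Probes

For $1\le k<n$ and matrices $B_1,\dots,B_k$, define
$$\mathcal T_k[B_1,\dots,B_k]=\mathbb E\Big[Y\,x_1\prod_{i=1}^kx_{i+1}^\top B_ix_0\Big]\in\mathbb R^d .$$
Write $T=\mathcal T_1$, a linear map from $\mathbb R^{d\times d}$ to $\mathbb R^d$. The *task operator* is the $d\times d$ matrix $A=TT^*$. A hat on $T$ or $\mathcal T_k$ denotes the average over a batch of $N$ examples.

Under A2–A4 and for large $r$, the leading eigenvectors $e_a$ of $A$ approximately span the values. The matrices $T^*e_a$ approximately span the patterns. An empirical version $\hat T^*e_a$ is called a *probe*.

### 3.3 The Complete Algorithm

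**Algorithm 1.** The inputs are a threshold $\theta$ and an order $k_0$.

1. From two batches form $\hat T$ and $\hat T'$. Let $\hat A$ be the symmetric part of $\hat T\hat T'^*$.
2. **Grow.** Start with $P_\perp=I$ and $\hat K=0$. While $\lambda_{\max}(P_\perp\hat AP_\perp)>\theta$, increase $\hat K$ by one and remove the top eigenvector from $P_\perp$.
3. **Probe.** Let $e_1,\dots,e_{\bar K}$ be the top eigenvectors of $\hat A$. For each word $\alpha\in\{1,\dots,\bar K\}^k$ with $1\le k\le k_0$, compute
$$\hat c_\alpha=\hat{\mathcal T}_k[\hat T^*e_{\alpha_1},\dots,\hat T^*e_{\alpha_k}],$$
using a fresh batch for every average. Compute an independent copy $\hat c'_\alpha$.
4. **Fit.** Fit Gram matrices of values and patterns to the numbers $e_a^\top\hat Ae_{a'}$ and $\langle\hat c_\alpha,\hat c'_{\alpha'}\rangle$, as specified in Appendix A.3.
5. **Report** the risk curve of an admissible layer that approximately has these Gram matrices.

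The number of batches is bounded, and steps 1–4 take time polynomial in $N$ and $d$. Step 5 uses no data. Its layer is a synthetic twin, whose patterns may be unrelated to the true ones.

## 4 Theoretical Foundations

### 4.1 Growth and Stopping

**Theorem 1 (Certified growth).** *Fix $\theta,L'>0$. Assume A1 and $\|F\|_2\le L'$, and let $d\ge r\ge C$ and $N\ge C\sigma^2d^{3/2}$. With probability at least $0.9$:*

*(i) every layer of head size $r$ with fewer than $\hat K$ heads has excess risk at least $\theta/4$;*

*(ii) if A2–A4 hold and $\theta\le\theta_0(n,L)$, then $\hat K=K$.*

Part (i) assumes nothing about the form of the task: a head is added only when the previous count is insufficient in terms of risk. Under (ii) the final count is sufficient as well.

### 4.2 Recovery of the Risk Curve

The eigenvalues of $A$ see only the linearisation of the softmax. The probes recover the rest.

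**Theorem 2 (Architecture without weights).** *Fix $\varepsilon>0$ and assume A1–A4. Let $k_0=2$, $r\ge C$ and $N\ge C\sigma^2d^{3/2}$. With probability at least $0.9$, a bounded number of batches yields $K$ and, up to relabelling the heads:*

*(i) all $\langle v_h,v_{h'}\rangle$ and $\langle M_h,M_{h'}\rangle$, for $1\le h,h'\le K$, within $\varepsilon$;*

*(ii) each directional energy $\|(M_h-M_h^\top)/2\|_F^2$ within $\varepsilon$, and each effective head size $\|M_h\|_F^4/\|M_hM_h^\top\|_F^2$ within a factor $1\pm\varepsilon$;*

*(iii) $\mathcal E_k(F)$ within $\varepsilon$, for every $k$.*

Part (iii) answers the design question at every risk tolerance at once, including those that fewer than $K$ heads can meet.

### 4.3 Sample Complexity of Self-Determination

For a class of tasks, let $N_{\rm size}$ be the least number of examples from which some method estimates every $\mathcal E_k$ within $\varepsilon$. Let $N_{\rm train}$ be the least number from which some method produces a predictor, of any form, with excess risk at most $\varepsilon$. Both methods must succeed with probability $2/3$ on every task in the class.

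**Theorem 3 (Sizing and training).** *Fix a sufficiently small $\varepsilon>0$. Let $d\ge C$, $1\le r\le d$ and $\sigma^2\ge C\log d$.*

*(i) For the class A1–A4,*
$$N_{\rm size}=\Theta\big(\sigma^2d\min\{r,\sqrt d\}\big),\qquad N_{\rm train}=\Theta(\sigma^2dr).$$

*(ii) There is a distribution on one-head tasks in this class, all with $\mathcal E_0(F)\ge c$, under which every predictor $\hat G$ built from $N$ examples satisfies*
$$\mathbb E\big(\mathcal E_0(F)-\|F-\hat G\|_2^2\big)_+\le C\Big(\frac N{\sigma^2dr}+\frac1d\Big).$$

*Only the lower bound on $N_{\rm size}$ uses the logarithm. The other statements hold for $\sigma\ge C$.*

At the sample size of Theorem 2, the bound in (ii) is $O(\sqrt d/r)$. For $r\gg\sqrt d$, the benefit of a head is thus measured accurately while only a vanishing fraction of it can be realised. For $r\le\sqrt d$, no method saves more than a constant factor over training first.

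### 4.4 The Cost of Redundancy

**Theorem 4 (Redundant heads).** *Let $r\ge d/4$, $d\ge C$ and $\sigma^2\ge C\log d$. In each part, $\varepsilon>0$ is fixed and sufficiently small.*

*(i) For the class A1–A3, $N_{\rm size}\le C\sigma^2d^{\,2-3/(8\bar K+2)}$.*

*(ii) For every $\zeta>0$ there are $\bar K$ and $L$ for which this class has $N_{\rm size}\ge d^{\,2-\zeta}$.*

*(iii) For the class A1–A2, with $\bar K$ above an absolute constant, $N_{\rm size}=\Theta(\sigma^2d^2)$.*

Part (i) allows patterns that coincide or are linearly dependent. Part (iii) shows that some independence assumption is necessary. In particular, no sizing rule that uses substantially less data than training can be valid on all tasks.

## 5 Discussion

The premise of INCRT holds in a precise form. One $d\times d$ matrix can determine the head count before training is possible, and its eigenvalues certify gaps in task risk. That matrix must involve the labels, and its advantage over training begins at head size $\sqrt d$.

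The results have four limitations. First, they concern one layer, independent Gaussian tokens and a fixed, sufficiently long context; depth and natural text are not treated, and no experiments are reported. Second, the constants in Theorems 2 and 4(i) come from compactness and are not explicit. Third, no running time is claimed for evaluating the twin's risk curve in step 5. Fourth, the lower bounds on sizing need noise level $\sigma^2\gtrsim\log d$. The separation from training persists at constant noise, where sizing may be cheaper still.

## 6 Conclusion

Determining an architecture and learning its weights are different statistical problems. For a softmax layer with independent heads of size proportional to $d$, their sample complexities are $d^{3/2}$ and $d^2$. The exact exponent for a given number of redundant heads remains open, as does the corresponding question for depth.

## Appendix A. Proofs of Main Theorems

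Put $m=N/\sigma^2$. The following standard facts are used freely.

- All derivatives of the softmax are bounded.
- Every fixed $L^q$ norm of $x_j^\top Bx_0$ (for $j\ge1$), and of $x_0^\top Bx_0-\operatorname{tr}B$, is at most $C\|B\|_F$.
- For $s\sim N(0,\Sigma)$, the derivative of $\mathbb E\phi(s)$ with respect to $\Sigma$ is $\frac12\mathbb E\nabla^2\phi(s)$ (Gaussian interpolation).

Since $|f_{M,v}|\le\sum_j|\langle v,x_j\rangle|$, layers with boundedly many heads have sub-Gaussian norm at most $C$. Hölder's inequality gives
$$\|f_{M,v}-f_{M',v'}\|_2\le C(\|M-M'\|_F+|v-v'|)\tag{1}$$
and $|\mathcal T_k[B_1,\dots,B_k]|\le C\|F\|_2\prod_i\|B_i\|_F$. Bessel's inequality gives $\|T\|_F\le\|F\|_2$.

A head is unchanged when one vector is added to all context tokens, so it is independent of $\bar x$. Hence the risk curve of a layer does not depend on $v_0$, and $\mathcal E_0(F)=\|\sum_hf_{M_h,v_h}\|_2^2$.

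### A.1 Three Lemmas

For $g\sim N(0,I_n)$, define the positive even functions
$$\pi_k(t)=\mathbb E[p_1(tg)\cdots p_{k+1}(tg)],\qquad \omega_k=n^{k+1}\pi_k .$$

**Lemma 5.** *Let $F$ be a layer of head size $r$ with boundedly many heads, and let $\|B_i\|_F\le1$. Then, in Euclidean norm,*
$$\mathcal T_k[B_1,\dots,B_k]=(-1)^kk!\sum_h\pi_k(\beta_h)\prod_i\langle M_h,B_i\rangle\,v_h+O(r^{-1/2}).$$

*Proof.* Linear terms contribute nothing, so consider one term $\sum_jp_j(s)u_j$, where $u_j=\langle v,x_j\rangle$. Fix a unit vector $w$ and condition on $x_0$. Put $q=Mx_0$, $y_1=w$ and $y_{i+1}=B_ix_0$. Gaussian integration by parts replaces the factor $\prod_{j\le k+1}\langle y_j,x_j\rangle$ by the operator
$$\prod_{j=1}^{k+1}\big(\langle q,y_j\rangle\partial_{s_j}+\langle v,y_j\rangle\partial_{u_j}\big).$$
The factor $\langle q,w\rangle$ has $L^2$ norm at most $L/\sqrt r$, and all other factors have bounded moments. Terms containing it therefore contribute $O(r^{-1/2})$.

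The remaining terms contain $\partial_{u_1}$, which turns the function into $p_1$. Since $\partial_{s_2}\cdots\partial_{s_{k+1}}p_1=(-1)^kk!\,p_1\cdots p_{k+1}$, they contribute
$$(-1)^kk!\,\langle v,w\rangle\,\mathbb E\Big[\pi_k(|q|)\prod_ix_0^\top M^\top B_ix_0\Big].$$
Both $\|M^\top B_i\|_F$ and $\|M^\top M\|_F$ are $O(r^{-1/2})$. Also, $\pi_k$ is Lipschitz in $t^2$ by Gaussian interpolation. Replacing each quadratic form, including $|q|^2$, by its mean costs $O(r^{-1/2})$. ∎

In particular,
$$\|T-T_0\|\le Cr^{-1/2},\qquad T_0=-\sum_h\pi_1(\beta_h)\,v_h\langle M_h,\cdot\rangle.\tag{2}$$

**Lemma 6.** *There is $n_0(\bar K,L)>4\bar K$ such that, for $n\ge n_0$, on $[-2L,2L]$:*

*(a) $t\,\omega_2(t)/\omega_1(t)$ is strictly increasing;*

*(b) the vectors $\big(t^l\omega_{2\bar K+1+l}(t)\big)_{0\le l<2\bar K}$ at any $2\bar K$ distinct points are linearly independent.*

*Proof.* Let $\bar g$ be the mean of the coordinates of $g$. The AM–GM inequality gives $np_j(tg)\le e^{t(g_j-\bar g)}$, whose moments are bounded uniformly in $n$. By the law of large numbers, $np_j\to e^{tg_j-t^2/2}$. Hence $\omega_k\to1$ pointwise as $n\to\infty$.

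Each $t$-derivative of $\prod_{j\le k+1}np_j$ is this product times a fixed polynomial in $g_1,\dots,g_{k+1}$ and the sums $\sum_ip_ig_i^l$. Those sums are bounded by $\frac1n\sum_ie^{t(g_i-\bar g)}|g_i|^l$. So each derivative of $\omega_k$ is bounded on the interval, uniformly in $n$. By Arzelà–Ascoli, $\omega_k\to1$ with all derivatives.

This gives (a). The initial Wronskians of the functions in (b) converge uniformly to those of $1,t,t^2,\dots$, which are positive constants. Functions whose initial Wronskians do not vanish form a Chebyshev system [23], which is statement (b). ∎

**Lemma 7.** *Assume A1, $\|F\|_2\le C$, $m\ge d^{3/2}$ and $d$ large. With probability at least $0.98$,*
$$\|\hat A-A\|\le C\big(\sqrt{d/m}+d^{3/2}/m\big).$$

*Proof.* Tikhomirov's theorem [24], with moment order 16, states the following. Let $\xi\in\mathbb R^D$ be centred and isotropic, with bounded 16th moments in every direction. For $N\ge2D$ copies, with probability at least $1-1/D$, the sample covariance has operator-norm error at most $C(\max_i|\xi_i|^2/N+\sqrt{D/N})$.

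By Markov's inequality, $\max_i|\xi_i|^2\le CDN^{1/8}$ with any prescribed constant probability. For $N\ge D^{4/3}$ and large $D$, this gives
$$\Big\|\frac1N\sum_i\xi_i\xi_i^\top-\mathbb E\xi\xi^\top\Big\|\le C\sqrt{D/N}\tag{3}$$
with any prescribed constant probability. Centring and isotropy can be dropped. To see this, multiply $\xi$ by a random sign, take an independent standard Gaussian $g$, and apply (3) after whitening to each term of $\xi\xi^\top=\frac12(\xi+g)^{\otimes2}+\frac12(\xi-g)^{\otimes2}-g^{\otimes2}$.

Put $z=x_2\otimes x_0$ and $Z=Yx_1z^\top-T$. The errors $E=\hat T-T$ and $E'=\hat T'-T$ are averages of independent copies of $Z$, and
$$\hat T\hat T'^*-A=ET^*+TE'^*+EE'^*.$$
Hölder's inequality gives $\mathbb EZ^*Z\preceq C\sigma^2d\,I_{d^2}$. Therefore $\mathbb E\|ET^*\|_F^2\le Cd/m$, and likewise for $TE'^*$.

Next consider $E'E'^*=N^{-2}\sum_{i,j}Z_iZ_j^*$. The part with $i\ne j$ has expected squared Frobenius norm at most
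$$2N^{-2}\operatorname{tr}\big[(\mathbb EZ^*Z)^2\big]\le Cd^4/m^2 .$$
The part with $i=j$ has norm at most $Cd^2/m$, by $ZZ^*\preceq2Y^2|z|^2x_1x_1^\top+2A$ and (3) for $\xi=Y|z|x_1/(\sigma d)$. So $\|E'\|\le Cd/\sqrt m$.

Finally, condition on $E'$ and apply (3) to $\xi=(Yx_1/\sigma,\ E'z/\|E'\|)\in\mathbb R^{2d}$. The off-diagonal block gives $\|EE'^*\|\le C\sigma\|E'\|\sqrt{d/N}\le Cd^{3/2}/m$. Markov's inequality and a union bound complete the proof. ∎

### A.2 Proof of Theorem 1 (Certified Growth)

Lemma 7 gives $\|\hat A-A\|\le\theta/4$, and $\hat K$ is the number of eigenvalues of $\hat A$ above $\theta$.

*Part (i).* If $\hat K\ge1$, the $\hat K$-th singular value of $T$ is at least $\sqrt{3\theta/4}$. Since $\|T\|_F\le L'$, the count $\hat K$ is bounded. Let $G$ have head size $r$ and fewer than $\hat K$ heads. By (2), the $\hat K$-th singular value of its map $T_G$ is $O(r^{-1/2})$. Hence $\|F-G\|_2\ge\|T-T_G\|\ge\sqrt\theta/2$ for large $r$.

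*Part (ii).* By A3 and A4, $T_0$ has exactly $K$ nonzero singular values. Each is at least $2\sqrt{\theta_0}:=L^{-2}\min_{|t|\le L}\pi_1(t)$. By (2) and Weyl's inequality, exactly $K$ eigenvalues of $\hat A$ exceed $\theta$. ∎

### A.3 Proof of Theorem 2 (Architecture Without Weights) and Theorem 4(i)

Take $k_0=2$ if A4 is assumed, and $k_0=4\bar K$ otherwise. Both claimed sample sizes then read
$$m\ge C\,d^{\,2-3/(2k_0+2)}.\tag{4}$$

A *configuration* consists of vectors $\nu_1,\dots,\nu_K$ and $b_1,\dots,b_{\bar K}$ in $\mathbb R^{\bar K}$, with $K\le\bar K$, and numbers $\gamma_{ha}$. Put $\mu_h=\sum_a\gamma_{ha}b_a$. The requirements are:

- $|\nu_h|\le L$, $|\mu_h|\le2L$, and $|b_a|,|\gamma_{ha}|\le C_0$, for a large $C_0(n,\bar K,L)$;
- the $\nu_h$ satisfy A3;
- if A4 is assumed, the $\mu_h$ satisfy it with $2L$ in place of $L$.

Configurations form a compact set that does not depend on $d$. For a word $\alpha$ of length $k\le k_0$, put
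$$c_\alpha=(-1)^kk!\sum_h\pi_k(|\mu_h|)\prod_i\langle\mu_h,b_{\alpha_i}\rangle\,\nu_h .$$
The *signature* is the list of all $\langle b_a,b_{a'}\rangle$ and $\langle c_\alpha,c_{\alpha'}\rangle$. A layer *$\eta$-realises* the configuration if the Gram matrices of its values and patterns are within $\eta$ of those of $(\nu_h)$ and $(\mu_h)$.

Step 4 of the algorithm lists the points of a fine finite net of configurations whose signatures are within $2\eta$ of the measured numbers. Step 5 chooses any layer in the class that $2\eta$-realises a listed point. The constant $\eta$ is fixed below.

**Step 1 (The true layer fits).** Suppose $\|\hat A-A\|\le\eta'$. Let $P$ project onto $e_1,\dots,e_{\bar K}$, and put $B_a=T^*e_a$. By (2) and Weyl's inequality,
$$\|T^*(I-P)\|^2\le C/r+2\eta'.$$
Let $v_h^\dagger$ be the dual basis of the values, so $|v_h^\dagger|\le L$ and $M_h=-T_0^*v_h^\dagger/\pi_1(\beta_h)$. With $\gamma_{ha}=-\langle v_h^\dagger,e_a\rangle/\pi_1(\beta_h)$,
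$$\Big\|M_h-\sum_a\gamma_{ha}B_a\Big\|_F\le C\big(\sqrt{\eta'}+r^{-1/2}\big).\tag{5}$$
Embed the spans of the $v_h$ and of the $B_a$ isometrically in $\mathbb R^{\bar K}$. For small $\eta'$ and large $r$, this gives a configuration that $F$ $\eta$-realises. By Lemma 5 and (5), its signature is within $\eta/2$ of the numbers $e_a^\top\hat Ae_{a'}$ and the inner products of the vectors $\mathcal T_k[B_{\alpha_1},\dots,B_{\alpha_k}]$.

**Step 2 (The measurements are accurate).** Condition on the $e_a$. Each probe has mean $B_a$ and covariance at most $(C/m)I$. Its expected squared Frobenius norm is therefore at most $C\Lambda$, where $\Lambda=1+d^2/m$. By independence and multilinearity, $\hat c_\alpha$ has mean $\mathcal T_k[B_{\alpha_1},\dots,B_{\alpha_k}]$.

Fix a unit vector $w$. Given the probes, the variance of $\langle w,\hat c_\alpha\rangle$ is at most $C/m$ times the product of their squared norms. Its conditional mean is a bounded multilinear form in the probes, whose variance is at most $C\Lambda^{k-1}/m$ by the Efron–Stein inequality. Hence
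$$\operatorname{Cov}(\hat c_\alpha)\preceq\delta I,\qquad \delta=C\Lambda^{k_0}/m .$$
Independence of the two copies now gives
$$\operatorname{Var}\langle\hat c_\alpha,\hat c'_{\alpha'}\rangle\le d\delta^2+C\delta .$$
This is arbitrarily small when the constant in (4) is large. With probability $0.95$, the configuration of Step 1 therefore has signature within $\eta$ of the measurements, and the choices in the algorithm are possible.

**Step 3 (The signature determines the heads).** Suppose two configurations have equal signatures. Equal Gram matrices allow orthogonal changes of coordinates after which $b_a=\tilde b_a$ and $c_\alpha=\tilde c_\alpha$. All patterns lie in the span of the $b_a$, so
$$\sum_h\omega_k(|\mu_h|)\,\nu_h\otimes\mu_h^{\otimes k}=\sum_h\omega_k(|\tilde\mu_h|)\,\tilde\nu_h\otimes\tilde\mu_h^{\otimes k},\qquad1\le k\le k_0.\tag{6}$$
The claim is that, as vector-valued measures,
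$$\sum_h\nu_h\delta_{\mu_h}=\sum_h\tilde\nu_h\delta_{\tilde\mu_h}\quad\text{on }\mathbb R^{\bar K}\setminus\{0\}.\tag{7}$$

First assume A4. For $k=2$, each side of (6) is a three-way decomposition with independent factors in every mode. Such a decomposition is unique up to order and scaling [25]. So the head counts agree and, after relabelling, $\tilde\nu_h=a_h\nu_h$ and $\tilde\mu_h=t_h\mu_h$. By independence, (6) gives
$$a_ht_h^k\,\omega_k(t_h|\mu_h|)=\omega_k(|\mu_h|),\qquad k=1,2.$$
Dividing the two equations and using Lemma 6(a) gives $t_h=1$, and then $a_h=1$.

Without A4, the difference of the measures in (7) has at most $2\bar K$ atoms, on at most $2\bar K$ lines through the origin. For $k>2\bar K$, the $k$-th tensor powers of unit vectors along distinct such lines are independent. Indeed, a product of $k$ linear forms can be chosen to vanish on all of the lines but one.

On each line, let the atoms have coordinates $t_i\ne0$ and vector weights $y_i$. Then (6) gives $\sum_it_i^k\omega_k(t_i)y_i=0$ for $2\bar K<k\le4\bar K$. Lemma 6(b) forces every $y_i=0$. This proves (7).

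**Step 4 (Gram matrices determine the risk curve).** Consider sequences of layers $F,\tilde F$, with equal dimension and equal bounded head count at each index. Suppose that their weights are bounded, the operator norms of their patterns tend to zero, and their Gram matrices differ by $o(1)$. The claim is that $\mathcal E_k(F)-\mathcal E_k(\tilde F)\to0$ for each $k$. It suffices to prove this along a subsequence of any given subsequence, and linear terms may be ignored.

There is an orthogonal map $\mathcal O$ of matrix space with
$$\|\mathcal OM_h-\tilde M_h\|_F\to0\ \text{ for all }h,\qquad\sup_{\|B\|_F\le1}\|\mathcal OB-B\|\to0.\tag{8}$$
To construct it, start from the identity and suppose the heads before $h$ are matched. Put $H=\mathcal OM_h-\tilde M_h$. Its operator norm tends to zero. So do $\langle H,\tilde M_i\rangle$ for $i<h$, and $\langle H,\mathcal OM_h+\tilde M_h\rangle$.

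Along a subsequence, $\|H\|_F$ tends to zero or is bounded below. In the first case, do nothing. In the second, compose $\mathcal O$ with the reflection along $H$. This matches head $h$, moves the earlier heads by $o(1)$, and preserves the second condition in (8).

The same construction matches the values by an orthogonal map of $\mathbb R^d$. Applying that map to the context tokens preserves the risk curve, so it may be assumed from the start that $v_h-\tilde v_h\to0$.

Let $G$ be any sum of boundedly many bounded heads $(M'_l,v'_l)$, and let $G^{\mathcal O}$ have patterns $\mathcal OM'_l$. The conditional mean of $G^2$ given $x_0$ is a bounded continuous function of the Gram matrix of the vectors $M'_lx_0$ and $v'_l$. Passing to $G^{\mathcal O}$ changes each Gram entry by a variable of mean zero, because $\mathcal O$ is orthogonal. That variable has variance $o(1)$, by (8). The Gram matrices are tight, so $\|G^{\mathcal O}\|_2-\|G\|_2\to0$.

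Apply this to $F-G$, where $G$ is a nearly optimal $k$-head layer. By (1) and (8),
$$\|\tilde F-G^{\mathcal O}\|_2\le\|F-G\|_2+o(1).$$
The layer $G^{\mathcal O}$ is admissible. Exchanging $F$ and $\tilde F$ proves the claim.

**Step 5 (Choice of $\eta$).** Suppose that, on the event of Step 2, the reported curve could be wrong by $\varepsilon$ along a sequence with $\eta\to0$ and $r\to\infty$. Only $k<\bar K$ can be affected. Pass to a subsequence on which the true and fitted configurations converge. Their limits have equal signatures, so (7) holds.

In each of the two layers, merge heads with equal limiting patterns and delete those with limiting pattern zero. By (1), the layers change by $o(1)$. By (7), their Gram matrices now differ by $o(1)$ after relabelling. This contradicts Step 4, and proves Theorem 2(iii) and Theorem 4(i).

Under A4, no heads are merged or deleted. The same compactness argument gives the correct $K$ and Theorem 2(i). It also shows that $\bar M_h=\sum_a\tilde\gamma_{ha}B_a$, built from the fitted coefficients, is within any prescribed $\varepsilon'$ of $M_h$ in Frobenius norm.

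**Step 6 (Directional energy and size).** Applying (2) to rank-one matrices gives $\|B_a\|\le Cr^{-1/2}$, and hence $\|\bar M_h\|\le Cr^{-1/2}$. Fresh probes give independent matrices $Z_1,\dots,Z_4$ with mean $\bar M_h$ and covariance at most $(C/m)I$.

The statistic $\frac14\langle Z_1-Z_1^\top,Z_2-Z_2^\top\rangle$ estimates the directional energy. Its bias is at most $C\varepsilon'$ and its variance at most $C(d^2/m^2+1/m)$.

The statistic $\operatorname{tr}(Z_1Z_2^\top Z_3Z_4^\top)$ estimates $\|M_hM_h^\top\|_F^2$, which is at least $c/r$, with bias at most $C\varepsilon'/r$. Expand each $Z_i$ as mean plus noise. A term with $j$ noise factors has variance at most $(C/m)^j$ times the squared Hilbert–Schmidt norm of its coefficient tensor. The total variance is at most
$$C\Big(\frac{d^4}{m^4}+\frac{d^2}{m^3}+\frac{d}{rm^2}+\frac1{r^2m}\Big).$$
For $m\ge Cd^{3/2}$, this is an arbitrarily small multiple of $r^{-2}$. Together with part (i), this proves Theorem 2(ii). ∎

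### A.4 Proof of Theorem 3 (Sizing and Training)

**Upper bounds.** Matrices of rank at most $r$ and bounded Frobenius norm have nets of any fixed radius with $e^{Cdr}$ points [26]. By (1), so do the layers in A2. For a net point $G$, the variable $G^2-2YG$ has mean $\|F-G\|_2^2-\|F\|_2^2$ and sub-exponential norm at most $C\sigma$. By Bernstein's inequality, minimising its empirical mean over the net gives any fixed excess risk from $C\sigma^2dr$ examples.

Since $\sqrt{\mathcal E_k}$ is 1-Lipschitz in $F$, this also estimates the curve. Only A1 and A2 were used. For $r\ge\sqrt d$, Theorem 2 gives the better bound on sizing.

**The hard family.** Replace $r$ by $\min\{r,\lceil d/4\rceil\}$. This changes only constants, and the heads below remain admissible because $L\ge2$. Split the coordinates into two nearly equal halves. Let $U,W$ be independent uniform orthonormal $r$-frames in the first half, and let $v$ be a uniform unit vector in the second. Put $M=UW^\top/\sqrt r$.

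Concentration on the rotation group [27] gives
$$\mathbb Ee^{t(\phi(U)-\mathbb E\phi)}\le e^{Ct^2/d}\tag{9}$$
for every $\phi$ that is 1-Lipschitz in Frobenius norm. Writing $e^{t\|B\|_F^2}=\mathbb E_ge^{\sqrt{2t}\langle B,g\rangle}$ and applying (9), an independent copy $U'$ satisfies
$$\mathbb Ee^{t\|U^\top U'\|_F^2}\le e^{Ctr^2/d},\qquad0\le t\le cd.\tag{10}$$
The same holds for $W$, and for $v$ with $r=1$.

Values and scores use disjoint coordinates, so
$$\langle f_{M,v},f_{M',v'}\rangle=\langle v,v'\rangle\,\Psi,\qquad\Psi=\mathbb E_X\langle\bar p(s),\bar p(s')\rangle .$$
In particular $\|f_{M,v}\|_2^2\ge c$, since $|Mx_0|^2$ has the law of $\chi_r^2/r$.

Given $x_0$, put $q=Mx_0$, $q'=M'x_0$ and $\varrho=\langle q,q'\rangle$. The pairs $(s_j,s'_j)$ are independent Gaussian pairs with covariance $\varrho$. Their marginals satisfy $\mathbb E\bar p=0$ and $\mathbb E\nabla p=\pi_1(|q|)(nI-\mathbf 1\mathbf 1^\top)$. Taylor expansion in $\varrho$, by Gaussian interpolation, gives
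$$\Psi=n^2(n-1)\,\mathbb E_{x_0}[\pi_1(|q|)\pi_1(|q'|)\varrho]+O(\mathbb E_{x_0}\varrho^2).\tag{11}$$

The first expectation equals $\langle U^\top U',S\rangle/r$, where
$$S=\mathbb E\,\phi(W^\top x_0)\phi(W'^\top x_0)^\top,\qquad\phi(y)=\pi_1(|y|/\sqrt r)\,y .$$
The map $\phi$ is odd. It is $C$-Lipschitz, because $t\pi_1'(t)=\mathbb E[p_1(tg)p_2(tg)(|g|^2-n)]$ is bounded. Interpolating the cross-covariance from $0$ to $W^\top W'$ therefore gives $\|S\|_F\le C\|W^\top W'\|_F$.

For the remainder, $|\langle M,M'\rangle|\le1$ gives
$$\mathbb E_{x_0}\varrho^2\le\langle M,M'\rangle^2+2\|M^\top M'\|_F^2\le\frac{|\langle U^\top U',W^\top W'\rangle|}r+\frac{2\|U^\top U'\|_F^2}{r^2}.$$

Thus $|\Psi|$ is at most a constant times a sum of three terms. Two have the form $\Xi=|\langle U^\top U',S\rangle|/r$, where $S$ depends only on $W,W'$ and $\|S\|_F\le C\|W^\top W'\|_F$. For these, (9) for $U$ and then (10) for $W$ give $\mathbb Ee^{t\Xi}\le2e^{Ct^2/d^2}$ when $0\le t\le cdr$. The third term is controlled by (10). Hölder's inequality yields
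$$\mathbb Ee^{t|\Psi|}\le Ce^{Ct^2/d^2},\qquad0\le t\le cdr.\tag{12}$$

**Lower bound on sizing.** For a layer $F$, define a task $P_F$ as follows. If $|F(X)|\le\sigma/2$, the label is $\pm\sigma/2$ with conditional mean $F(X)$. Otherwise the label is $F(X)$. This satisfies A1 for large $\sigma$.

Let $\tilde P_F$ be the signed measure with density $1+4YF/\sigma^2$ relative to $P_0$. Sub-Gaussian tails give $\|P_F-\tilde P_F\|_1\le Ce^{-c\sigma^2}$. For $N\le\sigma^2d^2$ and $\sigma^2\ge C\log d$, the $N$-fold products therefore differ by $o(1)$. For a random layer $F$ with independent copy $F'$, Cauchy–Schwarz gives
$$\|\mathbb E\tilde P_F^{\,N}-P_0^N\|_1^2\le\mathbb E\big(1+4\langle F,F'\rangle/\sigma^2\big)^N-1\le\mathbb Ee^{4m|\langle F,F'\rangle|}-1.\tag{13}$$

Take $F=f_{M,v}$ and $m\le c\min\{dr,d^{3/2}\}$. By (12), and then (10) for $v$,
$$\mathbb Ee^{4m|\langle v,v'\rangle\Psi|}\le C\,\mathbb Ee^{Cm^2\langle v,v'\rangle^2/d^2}\le C .$$
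By Jensen's inequality, reducing $c$ makes this expectation at most $1.01$. No test then distinguishes the random head from $F=0$ with success probability $2/3$. Their values of $\mathcal E_0$ differ by a constant, which proves the bound.

**Lower bound on training.** Fix $v$ and $W$, write $f_U=f_{M,v}$, and let $Y=f_U+\sigma\xi/3$ with independent $\xi\sim N(0,1)$. This satisfies A1 for $\sigma\ge C$. The mutual information between $U$ and the sample is at most $Cm$.

Put $\bar f=\mathbb E_Uf_U$. Averaging (11) over independent $U,U'$ removes its first term, so $\|\bar f\|_2^2\le C/d$. For a fixed $G$ of unit norm, $U\mapsto\langle f_U,G\rangle$ is $C/\sqrt r$-Lipschitz by (1). Then (9) gives $\mathbb E\exp(cdr\langle f_U-\bar f,G\rangle^2)\le2$.

By the Donsker–Varadhan inequality, every data-dependent $G$ of unit norm satisfies
$$\mathbb E\langle f_U,G\rangle^2\le\frac{C(m+1)}{dr}+\frac Cd .$$
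Finally, $\|f_U\|_2^2-\|f_U-\hat G\|_2^2\le\langle f_U,\hat G\rangle^2/\|\hat G\|_2^2$ whenever $\hat G\ne0$. This proves (ii), which implies the lower bound on $N_{\rm train}$. ∎

### A.5 Proof of Theorem 4(ii) and (iii) (Redundant Heads)

Use the hard family with $r=\lceil d/4\rceil$ and $W$ fixed.

**A combination with vanishing moments.** Fix an integer $l$. For distinct $t_1,\dots,t_K\in[1/2,1]$, seek coefficients $\kappa\ne0$ such that
$$\Delta(s)=\sum_h\kappa_h\,\bar p(t_hs)\quad\text{satisfies}\quad\mathbb E\nabla^i\Delta(g)=0\ \text{ for }0\le i<l .$$
By symmetry, an entry of these tensors depends only on which of its indices coincide. The number of linear conditions is thus bounded in terms of $l$ alone, and a solution exists for some $K=K(l)$. Scale and relabel so that $\kappa_K=\max_h|\kappa_h|=1$.

The function $\Delta$ is not zero. On $s=(y,0,\dots,0)$, the function $p_1(ts)$ has a pole at $y=(\log(n-1)+\mathrm i\pi)/t$. For the largest $t_h$ with $\kappa_h\ne0$, no other term has this pole.

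Take orthonormal $w_1,\dots,w_K$ in the value coordinates, and put
$$D_U=\sum_h f_{t_hM,\,\kappa_hw_K}=\sum_j\Delta_j(s)\langle w_K,x_j\rangle .$$
Then $\|D_U\|_2^2\ge c$ for large $d$.

Given $x_0$, regard $\mathbb E\langle\Delta(s),\Delta(s')\rangle$ as a function of the $2\times2$ covariance $\Sigma$ of the pairs $(s_j,s'_j)$. Each derivative in $\Sigma$ places two derivatives on the factors. At $\Sigma=I$ the factors are independent, so the result vanishes unless each receives at least $l$ derivatives. Taylor's theorem bounds the function by $C\|\Sigma-I\|^l$. Averaging over $x_0$ gives
$$|\langle D_U,D_{U'}\rangle|\le C\big(|\tau|^l+d^{-l/2}\big),\qquad\tau=\langle M,M'\rangle.\tag{14}$$
For fixed $U'$, (9) gives $\mathbb P(|\tau|>t)\le2e^{-cd^2t^2}$.

*Part (iii).* Take $l=4$ and $F=D_U$ in (13). By (14), $\mathbb Ee^{4m|\langle D_U,D_{U'}\rangle|}\le1.01$ for $m\le cd^2$. So $D_U$ cannot be distinguished from $0$, although $\mathcal E_0(D_U)\ge c$. The matching upper bound is in Appendix A.4.

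*Part (ii).* Assume $\zeta\le1$ and take $l>8/\zeta$. Compare
$$F^0_U=\sum_{h<K}f_{t_hM,w_h}\qquad\text{with}\qquad F^1_U=F^0_U+D_U .$$
The second layer has $K$ heads, with values $w_h+\kappa_hw_K$ for $h<K$, and $w_K$. Both layers satisfy A3 with $L=1+\sqrt K$. Their values of $\mathcal E_0$ do not depend on $U$, and differ by $\|D_U\|_2^2\ge c$.

Let $N\le d^{2-\zeta}$. Replace $P_F$ by the law with labels $\pm\sigma/2$ whose conditional mean is $F$ clipped to $[-\sigma/2,\sigma/2]$. This costs $o(1)$ over all $N$ examples. Now switch the examples from $F^0_U$ to $F^1_U$ one at a time.

For one switch, let $\mathcal D$ denote the other $N-1$ examples. The law of the switched label is affine in its mean. The $L^1$ distance between consecutive mixtures is therefore at most
$$\frac2\sigma\Big(\mathbb E\big\|\mathbb E[D_U\mid\mathcal D]\big\|_2^2\Big)^{1/2}+Ce^{-c\sigma^2}=\frac2\sigma\big(\mathbb E\langle D_U,D_{U'}\rangle\big)^{1/2}+Ce^{-c\sigma^2},$$
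where $U'$ is a conditionally independent draw from the posterior given $\mathcal D$.

The inputs are independent of $U$, and there are at most $2^N$ label strings. Summing over these strings, and bounding each likelihood by one, gives $\mathbb P(|\tau|>t)\le2^{N+1}e^{-cd^2t^2}$. Hence $\mathbb E|\tau|^l\le C(N/d^2)^{l/2}$. By (14), the total distance over all switches is at most
$$CN\big(d^{-\zeta l/4}+d^{-l/4}+e^{-c\sigma^2}\big)=o(1).$$
The two families cannot be distinguished, which proves (ii). ∎

## References

1. G. Cirrincione. INCRT: An incremental transformer that determines its own architecture. arXiv:2604.10703, 2026.
2. G. Cirrincione. DDCL-INCRT: A self-organising transformer with hierarchical prototype structure. arXiv:2604.01880, 2026.
3. E. Voita, D. Talbot, F. Moiseev, R. Sennrich, I. Titov. Analyzing multi-head self-attention. ACL, 2019.
4. P. Michel, O. Levy, G. Neubig. Are sixteen heads really better than one? NeurIPS, 2019.
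5. J. Mellor, J. Turner, A. Storkey, E. Crowley. Neural architecture search without training. ICML, 2021.
6. A. Boya, C. S. Bandaru, M. Pillimetla, K. Chidanandappa. Choosing the number of attention heads from intrinsic dimension. arXiv:2610.19966, 2026.
7. P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.
8. R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
9. S. Chen, Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.
10. S. Zucker, F. Lu, I. Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751, 2026.
11. S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
12. Exact Hessian-commutant learning of orthogonal multi-head softmax attention. arXiv:2612.11244, 2026.
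13. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
14. L. Dicker. Variance estimation in high-dimensional linear models. Biometrika, 2014.
15. D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
16. A. De, E. Mossel, J. Neeman. Robust testing of low-dimensional functions. STOC, 2021.
17. K. Sawaya, Y. Uematsu, M. Imaizumi. High-dimensional single-index models: link estimation and marginal inference. Preprint, 2024.
18. M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity. arXiv:1506.08473, 2015.
19. A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.
20. A. Montanari, Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. Annals of Statistics, 2024.
21. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
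22. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
23. S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966, Chapter XI.
24. K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. International Mathematics Research Notices, 2018.
25. J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. Linear Algebra and its Applications, 1977.
26. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Transactions on Information Theory, 2011.
27. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019, Chapter 5.
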